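# The Minimum Delay at Near-Minimum Age in Preemptive M Server Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talak and Modiano asked how small the packet delay of an $M$ server system can be when its average age of information (AoI) is pushed to the minimum and the designer chooses both the scheduling policy and the service time distribution. We determine the resulting mean waiting time up to a universal constant factor, for every $M$, every load $\rho<M$, and every renewal update process with a finite second moment. We assume that a preempted packet can resume on any server. Let $G$ be the mean excess over $M$ of a Poisson variable with mean $\rho$, and let $L=\int_0^\rho(\frac1{M-r}-1)^+dr$. The least mean number of waiting packets is of order $G+L$. It is asymptotic to $G$ as $(M-\rho)/\sqrt\rho\to\infty$, and to $2G+L$ as $(M-\rho)/\sqrt\rho\to0$. In particular the delay stays bounded, contrary to the strong age-delay tradeoff stated in their paper. For Poisson updates our lower bounds need no age constraint, so they apply to every M/G/k queue under every causal policy.

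## I. Introduction

A status update system is judged by how fresh its destination is and by how long its packets take to arrive. Age of information measures the first: it is the time since the newest delivered update was generated [2], [3]. Packet delay measures the second, and it counts stale packets as well. For exponential service, preemptive last come first serve (LCFS) scheduling does well on both [4].

Talak and Modiano [1] let the designer of an $M$ server system also choose the service time distribution, subject to its mean. They showed that heavy tails and preemption bring the age arbitrarily close to that of instantaneous delivery, and that the delay variance must then diverge. They also stated that the mean delay must diverge under Poisson updates [1, Theorem 2(2)].

That last statement is incorrect. Its proof applies first come first serve (FCFS) delay estimates to preemptive policies. A preemptive LCFS M/G/1 queue has mean delay $1/(\mu-\lambda)$ for every service distribution [5]. This leaves the optimization problem of [1] unanswered:

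*How much must packets wait in an $M$ server system that operates at nearly its minimum age?*

For one server and Poisson arrivals, Wierman, Harchol-Balter and Osogami [6] proved that the mean delay is always at least $\lambda^{-1}\log\frac1{1-\rho}$. The multiserver scheduling results that we know of fix the service distribution and the number of servers. Shortest remaining processing time (SRPT) scheduling is optimal in heavy traffic under a tail condition [7]. Grosof and Hurtado-Lange [8] showed that it can nevertheless be improved, by sometimes favoring a long job to keep servers occupied later. Wang and Grosof [9] gave lower bounds for arbitrary policies, using the work integral identity of [10]. None of these results determines the optimum over distributions, or its growth with $M$.

We find this optimum up to a constant factor, and with the sharp constant in two regimes. Two sources of waiting are easy to see. Packets wait when more than $M$ of them overlap, and they wait when less than one server is spare on average. Our main finding is that the first cost doubles near capacity.

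*Near capacity, the servers can almost never idle. Whenever the forecast number of packets for a future instant falls below $M$, the scheduler must hold work back for that instant. It cannot undo this if the forecast later rises. The number of waiting packets is therefore a reflected random walk, whose mean is asymptotically twice that of the walk's positive part.*

### A. Contributions

We prove a lower bound that captures this reflection for all service distributions, even if the scheduler learns service times on arrival. We match it with a distribution and a policy that does not observe service times and has age arbitrarily close to the minimum. We also show that the same bounds hold for every renewal update process with a finite second moment, once the age is near its minimum.

### B. Organization

Section II gives the model and Section III states the result. Sections IV and V prove the upper and lower bounds. Section VI combines them, and Section VII concludes. Two proofs are deferred to the Appendix.

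## II. System Model

Packets are generated at times $t_1<t_2<\cdots$. The gaps $X_i=t_{i+1}-t_i$ are i.i.d. with distribution $F_X$, mean $1/\lambda$, and $\mathbb E[X^2]<\infty$. Service times are i.i.d. with distribution $F_S$ and mean $1/\mu$, independent of the generation times. We assume $\rho=\lambda/\mu<M$, which includes the case $\rho<1$ of [1].

Each of the $M$ servers serves at most one packet at a time, and each packet uses at most one server at a time. A preempted packet can resume on any server without losing work. No packet is dropped.

The designer chooses $F_S$ and a causal, possibly randomized, policy. As in [1], the policy does not see a service time before the packet finishes. Our lower bounds remain valid if service times are revealed at generation.

### A. Delay and Age of Information

Let $D_i$ be the delay of packet $i$, and let $A(t)$ be the time since the newest delivered packet was generated. Define

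$$D=\limsup_{N\to\infty}\mathbb E\Big[\frac1N\sum_{i\le N}D_i\Big],\qquad A^{\rm ave}=\limsup_{H\to\infty}\mathbb E\Big[\frac1H\int_0^HA(t)\,dt\Big].$$

The infimum of $A^{\rm ave}$ is $A_{\min}=\mathbb E[X^2]/(2\mathbb E[X])$ [1].

## III. Age-Delay Tradeoff

Following [1], let $T(\mathrm{AoI})$ be the infimum of $D$ over all designs with $A^{\rm ave}\le\mathrm{AoI}$. Set

$$Q(\mathrm{AoI})=\lambda\big(T(\mathrm{AoI})-1/\mu\big),\qquad Q^*=\lim_{\mathrm{AoI}\downarrow A_{\min}}Q(\mathrm{AoI}).$$

The limit exists by monotonicity. By Little's law, $Q$ represents the mean number of waiting packets.

Write $\Pi_z$ for a Poisson variable with mean $z$. Let $\ell(z)=\log(1/z)-1+z$ for $z<1$, and $\ell(z)=0$ otherwise. Define

$$\delta=M-\rho,\qquad \beta=\delta/\sqrt\rho,\qquad G=\mathbb E(\Pi_\rho-M)^+,\qquad L=\ell(\delta),$$

and let $\Lambda$ solve $\mathbb E\min\{\Pi_\Lambda,M\}=\rho$.

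> **Theorem 1.** There are finite constants $\gamma_M$, with $\gamma_M\to1$ as $M\to\infty$, such that the following hold for every system of Section II.
>
> 1. $\max\{G,L\}\le Q^*\le\min\{\Lambda-\rho,\ \gamma_M(2G+L)\}$.
> 2. $Q^*/G\to1$ as $\beta\to\infty$.
> 3. $Q^*/(2G+L)\to1$ as $\beta\to0$. In particular, if $M\to\infty$ and $\delta=o(\sqrt M)$, then
> $$Q^*\sim\sqrt{2M/\pi}+\log^+(1/\delta).$$
>
> The limits are uniform over $M$, $\rho$ and $F_X$. For Poisson updates, all three statements also hold for $Q(\mathrm{AoI})$, uniformly over $\mathrm{AoI}>A_{\min}$.

Statement 1 determines $Q^*$ within the universal factor $3\sup_M\gamma_M$. For $M=1$ its two sides coincide, at the value given by the bound of [6]. In the range $\rho<1$ of [1], they differ by less than 10% for $M\ge3$ and by less than 2% for $M\ge4$.

For periodic updates there is a true, but finite, tradeoff. Deterministic service then makes no packet wait, while near-minimum age forces $Q^*\ge G>0$.

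The bound $\Lambda-\rho$ comes from giving priority to shorter packets. It can be loose by an unbounded factor. At $\delta=1$ the central limit theorem gives $(\Lambda-\rho)/\sqrt M\to\infty$, whereas $Q^*\sim\sqrt{2M/\pi}$.

## IV. Achievable Delay

### A. Plans

We spread the load over $K$ widely separated time scales, with scale 1 the slowest. Each scale sees the slower ones as frozen and the faster ones as averaged. Such separation is a classical device [11]. It reduces our problem to the following finite one.

A *plan* consists of:

- a random vector $\omega\in\{0,1\}^K$, with $a_k=\mathbf P[\omega_k=1\mid\omega_{<k}]\in(0,1)$;
- rates $u_k(\omega)\in[0,\omega_k]$, with $\sum_ku_k\le M$;
- constants $b_k>0$ such that

$$\mathbb E[u_k\mid\omega_{<k}]=b_k.\tag{1}$$

We call scale $k$ *present* if $\omega_k=1$. Condition (1) says that scale $k$ receives its load in every state of the slower scales. The *load* of the plan is $\sum_kb_k$, and its *cost* is $\mathbb E\sum_ka_k/(1-a_k)^2$.

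> **Lemma 1.** If a plan has load at least $\rho$ and cost $c$, then $\lambda T(\mathrm{AoI})\le c$ for every $\mathrm{AoI}>A_{\min}$.

*Proof.* See Appendix A. The service times used there are positive and take finitely many values. ∎

### B. Priority

> **Lemma 2.** Let a plan, possibly empty, have cost $c$ and idle capacity $I=M-\sum_ku_k$, not identically zero. If $z>0$ and $\mathbb E(I-\Pi_z)^+\le\delta$, with $\Pi_z$ independent of $I$, then $\lambda T(\mathrm{AoI})\le c+z$ for every $\mathrm{AoI}>A_{\min}$.

*Proof.* Prepend $n$ scales, each present independently with probability $z/n$. Give new scale $k$ the rate

$$u_k=\omega_k\min\Big\{1,\Big(I-\sum_{k<j\le n}\omega_j\Big)^+\Big\}.$$

This is independent of $\omega_{<k}$, so (1) holds. The new rates sum to $\min\{I,\sum_{k\le n}\omega_k\}$. A binomial variable is below the Poisson variable of the same mean in convex order. Hence the total load is at least $M-\mathbb E(I-\Pi_z)^+\ge\rho$. The cost tends to $c+z$ as $n\to\infty$, and Lemma 1 applies. ∎

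The empty plan has $I=M$. Taking $z=\Lambda$ gives

$$Q^*\le\Lambda-\rho.\tag{2}$$

### C. Reflection

> **Lemma 3.** If $M\to\infty$ and $\beta\to\beta_0\in[0,\infty)$, then $Q^*\le(1+o(1))(2G+L)$.

*Proof.* Put

$$g=M^{2/5},\qquad\eta=M^{-1/5},\qquad r_0=\min\{\rho,M-2g\},\qquad K=M^5,\qquad\Delta=r_0/K.$$

We build a plan with every $b_k=\Delta$, revealing the scales in order.

**1. Construction.** After step $k$, each present scale $j\le k$ has a provisional rate $x_j$. With sums over these scales, define the slack and the deficit

$$I_k=M-\sum x_j-(r_0-k\Delta),\qquad V_k=\sum(1-x_j).$$

Initially $I_0=\max\{\delta,2g\}$ and $V_0=0$. At step $k$ we choose a number $y$, set $a_k=\Delta/y$, and put $x_k=y$ if scale $k$ is present. Then $\zeta_k=y\omega_k-\Delta$ is a martingale difference in $[-\Delta,1]$, with conditional variance at most $\Delta$. There are three consecutive phases.

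- *Phase 1, while $I>2g$.* Use $y=1$ and leave the old rates unchanged.
- *Phase 2, until $V\ge2g$.* Use $y=1-\eta$ and leave the old rates unchanged.
- *Phase 3, thereafter.* Use $y=1-\eta$ if $V_{k-1}<2g$, and $y=1$ otherwise. Multiply each old $1-x_j$ by $1+\zeta_k/V_{k-1}$.

In Phases 1 and 2, $I_k=I_{k-1}-\zeta_k$. In Phase 3, $I$ is constant and $V_k=V_{k-1}+\omega_k-\Delta$.

We *abort* if $I$ leaves $[g,3g]$ in Phase 2, or if $V$ leaves $[g,g/\eta-1]$ in Phase 3. Let $\tau$ be the abort step, or $K$ if there is none. Each present scale $j\le\tau$ gets its current $x_j$ as its final rate $u_j$.

After an abort, the load $r=r_0-\tau\Delta$ remains. Make the remaining scales present independently with probability $M^2\Delta$. Let $E_k$ be the event that fewer than $\lceil M^2(r+1)\rceil$ scales after $k$ are present. With probabilities conditional on the history up to $\tau$, put

$$u_k=\frac{\omega_k\mathbb I_{E_k}}{M^2\,\mathbf P[E_k]},\qquad k>\tau.$$

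Chebyshev's inequality gives $\mathbf P[E_k]\ge1-1/M$. So if $n$ of the remaining scales are present,

$$\min\{n/M^2,\,r\}\le\sum_{k>\tau}u_k\le r+5.\tag{3}$$

**2. This is a plan.** In Phase 3, each share $(1-x_j)/V$ is nonnegative and nonincreasing, and it starts at no more than $\eta/g$. Since $V\le g/\eta$ through step $\tau$, every $x_j$ lies in $[0,1]$.

Each $x_j$ is a martingale from its creation, so (1) holds with $b_k=a_ky=\Delta$. After an abort, (1) holds by definition. Finally, $I_\tau\ge g-1$ and (3) give $\sum u_k\le M$.

**3. Aborts are rare.** We use Freedman's inequality [12]. A martingale started at 0 with increments in $[-1,1]$ leaves $(-z,z)$, while its predictable variation is at most $v$, with probability at most $2e^{-z^2/(2v+2z)}$.

Phase 2 creates at most $2g/\eta+1$ present scales. It therefore ends or aborts before consuming load $4g/\eta$. An abort requires the sum of its $\zeta_k$ to reach $g-1$ in absolute value, which has probability $e^{-\Omega(g\eta)}$.

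In Phase 3, $e^{-\eta V}$ has nonpositive drift when $V<2g$, because $1-e^{-\eta}\ge\eta(1-\eta)$. Otherwise its drift is at most $\Delta e^{-2g\eta}$. By optional stopping, $V$ falls below $g$ with probability at most $(1+M)e^{-g\eta}$.

For the upper boundary, use common uniform variables to couple $\omega$ with i.i.d. Bernoulli$(\Delta)$ variables $\omega'_k$, so that $\omega'_k=\omega_k$ whenever $y=1$. Let $Z_k=\sum_{j\le k}(\omega'_j-\Delta)$. Phase 1 ends at the first index $\kappa$ with $Z_\kappa\ge I_0-2g$. Looking back to the last step that used $y=1-\eta$ gives

$$V_k\le2g+1+Z_k-\min_{\kappa\le j\le k}Z_j,\qquad\kappa\le k\le\tau.\tag{4}$$

An abort at the upper boundary thus requires $\max_k|Z_k|\ge M^{3/5}/3$. Applying Freedman's inequality again, the total abort probability is $e^{-\Omega(M^{1/5})}$.

**4. Cost.** The number of present scales up to $\tau$ is $\tau\Delta+I_0-I_\tau+V_\tau$, and $I$ is a martingale. An abort adds at most $M^3$ present scales in conditional mean. Since $a_k\le M^{-2}$, (4) bounds the cost by

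$$r_0+\mathbb E\Big[Z_K-\min_{\kappa\le j\le K}Z_j;\ \kappa\le K\Big]+o(\sqrt M).$$

The walk $Z/\sqrt M$ converges to a standard Brownian motion $B$ on $[0,1]$, and Doob's inequality gives uniform integrability. Let $\kappa_0$ be the time at which $B$ hits $\beta_0$. The expectation above, divided by $\sqrt M$, tends to

$$\mathbb E\Big[B_1-\min_{[\kappa_0,1]}B;\ \kappa_0<1\Big]=\mathbb E\big[|B_1-\beta_0|;\ \kappa_0<1\big]=2\,\mathbb E(B_1-\beta_0)^+,$$

by the reflection principle. Also $G/\sqrt M\to\mathbb E(B_1-\beta_0)^+>0$. So the cost is at most $\rho+(2+o(1))G$. If $\delta\ge2g$, the load is $\rho$ and Lemma 1 finishes the proof.

**5. The remaining load.** If $\delta<2g$, Phase 1 is empty. The final idle capacity $I$ is then at most $3g+1$, plus $(r-n/M^2)^+$ after an abort. For $\theta=\log M$, the conditional mean of $e^{\theta(r-n/M^2)}$ is at most $e^{r\theta^2/(2M^2)}\le2$. Therefore

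$$\mathbb E(I-\Pi_z)^+\le\mathbb Ee^{\theta(I-\Pi_z)}\le3\exp\{\theta(3g+1)-z(1-1/M)\}.$$

This is at most $\delta$ for some $z=(1+o(1))L+o(\sqrt M)$. Apply Lemma 2. ∎

## V. Lower Bounds on Delay

### A. A Poisson Benchmark

In the *benchmark system*, packets arrive during $[0,H]$ as a Poisson process of rate $\nu$, with $\nu\mathbb E[S]=\rho$. A causal randomized scheduler sees service times on arrival and must finish every packet. Let $q_H$ be the infimum of the expected total waiting time, divided by $H$. Here waiting time means delay minus service time. Define

$$Q_0(M,\rho)=\inf_{\nu,F_S}\ \liminf_{H\to\infty}q_H.$$

> **Lemma 4.** For Poisson updates, $Q(\mathrm{AoI})\ge Q_0(M,\rho)$ for every $\mathrm{AoI}>A_{\min}$. For renewal updates, $Q^*\ge\liminf_{\rho'\uparrow\rho}Q_0(M,\rho')$.

*Proof.* See Appendix B. ∎

To bound $Q_0$, fix $\nu$, $F_S$, and a sequence of horizons $H\to\infty$ and policies with expected total waiting at most $(q+o(1))H$. We bound $q<\infty$ from below. Packets with zero service time are ignored.

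Extend the Poisson input to the whole line by independent points that the system never sees. Let $N_\infty(s)$ count all points with $t_j\le s<t_j+S_j$. This is a Poisson variable with mean $\rho$.

Let $R_j(t)$ be the remaining service of an actual packet $j$. For $t\le s$, define

$$Y(t,s)=\#\{j:\ t_j\le t,\ \ t_j+S_j\le s<t+R_j(t)\},\qquad Y(s)=Y(s,s).$$

Thus $Y(t,s)$ counts the packets that, by time $t$, have waited long enough to be pushed past $s$. It is nondecreasing in $t$, and $\int Y(s)\,ds$ is the total waiting time.

The number of packets in the system satisfies $N(s)\le N_\infty(s)+Y(s)$. So some $H'\in[H-\sqrt H,H]$ has $\mathbb EN(H')=O(\sqrt H)$. Replace $H$ by $H'$ and treat later packets as the scheduler's private randomness. We may then assume

$$\mathbb EN(H)=o(H).\tag{5}$$

For every $x$, the work left at time $H$ is at most $xN(H)+\sum_jS_j\mathbb I_{\{S_j>x\}}$. Its mean is therefore $o(H)$, and the mean number of idle servers over $[0,H]$ tends to $\delta$.

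### B. Overlap and Spare Capacity

> **Lemma 5.** $Q_0(M,\rho)\ge\max\{G,L\}$.

*Proof.* At a time $t\le H$, the number of actual packets with $t_j\le t<t_j+S_j$ is Poisson, with mean tending to $\rho$ as $t\to\infty$. All of them are in the system, and at most $M$ are in service. Hence $q\ge G$.

For the second bound we combine pooled-server and infinite-server work estimates through the identity of [10], as Wang and Grosof do [9]. We then minimize over $F_S$. For $x>0$ and $0<\varepsilon\le1$, put

$$\rho(x)=\nu\mathbb E[S;S\le x],\qquad m(x)=\tfrac\nu2\mathbb E[\min\{S,x\}^2],\qquad\psi_\varepsilon(r)=\Big(\frac1{M-r}-\frac1\varepsilon\Big)^+.$$

Let $W_x(t)$ be the sum of those $R_j(t)$ that are at most $x$. Let $\bar w$ be its mean over $[0,H]$, so that $\bar w\le x(\rho+q+o(1))$. For $C>x$, consider the convex function $\phi(w)=w^2-((w-C)^+)^2$. It changes in three ways.

- Service lowers $\phi(W_x)$ at rate at most $M\phi'(W_x)$.
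- An arrival with $S\le x$ raises it by at least $S\phi'(W_x)+S^2\mathbb I_{\{W_x\le C-x\}}$.
- A longer packet whose remaining service reaches $x$ raises it by at least $x^2$.

By (5), $\mathbb E\phi(W_x(H))=o(H)$, and the third event occurs $\nu\mathbf P[S>x]H-o(H)$ times in mean. Take expectations, and use $\phi'(w)\le2w$ and Markov's inequality. This gives

$$(M-\rho(x))\,\bar w\ge m(x)-O(1/C)-o(1).$$

While in service, a packet contributes exactly $\min\{S,x\}^2/2$ to $\int W_x\,dt$. Letting $C\to\infty$, waiting packets therefore contribute at least $m(x)\psi_1(\rho(x))-o(1)$ per unit time. Integrate against $x^{-2}dx$ over $x\ge x_0$. By Fatou's lemma,

$$\liminf_H\frac1H\,\mathbb E\int\sum_{j\text{ waiting}}\min\Big\{1,\frac{R_j(t)}{x_0}\Big\}\,dt\ \ge\ \int_{x_0}^\infty\frac{m(x)\,\psi_1(\rho(x))}{x^2}\,dx.\tag{6}$$

The left side is at most $q$. It remains to prove

$$\int_0^\infty\frac{m(x)\,\psi_\varepsilon(\rho(x))}{x^2}\,dx\ \ge\ \int_0^\rho\psi_\varepsilon(r)\,dr=\ell(\delta/\varepsilon),\tag{7}$$

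since $\varepsilon=1$ and $x_0\downarrow0$ then give $q\ge L$.

The function $\psi_\varepsilon$ is convex, nondecreasing and zero at 0. So it suffices to prove the inequality in (7) for $\psi(r)=(r-b)^+$, with $0\le b\le\rho$. Let $\chi(r)=\inf\{x:\rho(x)\ge r\}$, and let $\Theta$ have density $e^{-|\theta|}/2$. Substituting $x=Se^\theta$, the left side becomes

$$\int_0^\rho\mathbb E\big(\rho(\chi(r)e^\Theta)-b\big)^+dr\ \ge\ \int_b^\rho\!\!\int_b^\rho\mathbf P\big[\chi(r')\le\chi(r)e^\Theta\big]\,dr'dr=\frac{(\rho-b)^2}2.$$

The last equality holds because $\Theta$ is symmetric and has no atoms. ∎

### C. Reflection

> **Lemma 6.** If $M\to\infty$ and $\delta=o(\sqrt M)$, then $Q_0(M,\rho)\ge(1-o(1))\sqrt{2M/\pi}$.

*Proof.* Both $\nu$ and $F_S$ may depend on $M$. We may assume $q\le\sqrt M$. We let $H\to\infty$ first, and omit terms that vanish in that limit.

Let $Z(t,s)$ be the number of input points with $t_j\le t$ and $t_j+S_j>s$, minus its mean. Put $Z(s)=Z(s,s)=N_\infty(s)-\rho$.

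Take $t$ uniform on $[0,H]$, and write $\langle\cdot\rangle$ for the average over $s$ in a window $[t,t+x]$. Let $J$ be the average number of idle servers in the window, so $\mathbb EJ\le\delta$. In the window, no packet receives more service than it would if served without interruption from $\max\{t,t_j\}$. Summing over packets gives $M-J\le\langle N_\infty(s)+Y(t,s)\rangle$. Hence

$$\langle Z(s)+Y(t,s)\rangle\ge-J.\tag{8}$$

**1. No time scale carries much load.** We claim that

$$\sup_x\ \nu x\,\mathbf P[S>x]=o(M).\tag{9}$$

Write the left side of (8) as $U+\xi$, where $U=\langle Z(t,s)+Y(t,s)\rangle$. Since $\mathbb EU^+\le\sqrt\rho+q\le2\sqrt M$, we have $U\le4\sqrt M$ with probability at least $1/2$. The variable $\xi$ depends only on arrivals after $t$ and is independent of $U$. So (8) gives

$$\delta\ge\tfrac12\,\mathbb E(-\xi-4\sqrt M)^+.$$

Now $\xi$ is a centered Poisson sum of the terms $\min\{S_j,t+x-t_j\}/x\le1$. Its variance is at least $\nu x\mathbf P[S>x]/3$. If (9) failed, the central limit theorem would give $\delta=\Omega(\sqrt M)$ along a subsequence. This proves (9).

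**2. The forecast walk.** Fix integers $K,C\ge2$. Choose $x_1>\dots>x_K>0$ with $\nu\mathbb E(S-x_k)^+=k\rho/(K+1)$, and put

$$\Gamma_k(s)=Z(s-x_k,s)/\sqrt M.$$

For each $s$, this is a random walk in $k$. Its steps are independent centered Poisson variables of parameter $\rho/(K+1)$, divided by $\sqrt M$.

Let $\varphi_k(w)=e^{-Cw_k}/\sum_je^{-Cw_j}$. These functions are Lipschitz, sum to 1, and satisfy

$$\sum_k\varphi_k(w)w_k\le\min_kw_k+(\log K)/C.\tag{10}$$

Define $f_k(s)=\mathbb E[\varphi_k(\Gamma(s))\mid\Gamma_1(s),\dots,\Gamma_k(s)]$. It lies in $[0,1]$ and is Lipschitz in these $k$ variables, uniformly in $M$. The later steps of the walk are independent of the history at time $s-x_k$. Since $Y(\cdot,s)$ is nondecreasing,

$$\mathbb EY(s)\ge\sum_k\mathbb E[\varphi_k(\Gamma(s))\,Y(s-x_k,s)]=\sum_k\mathbb E[f_k(s)\,Y(s-x_k,s)].\tag{11}$$

**3. Bounding one term.** Use the window length $x=Cx_k$. For $j\le k$, the increments of $s\mapsto Z(s-x_j,s)$ are the difference of two Poisson processes, each of rate $\nu\mathbf P[S>x_j]$. Since $x\le Cx_j$, Doob's inequality and (9) show that the oscillation of $\Gamma_j$ over the window is $o(1)$ in $L^2$. Consequently $\underline f=\inf_{s\in[t,t+x]}f_k(s)$ differs from $f_k(t)$ by $o(1)$ in $L^2$.

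The remainder $Z(s)-Z(s-x_k,s)$ has variance at most $M$. Its values at times more than $x_k$ apart are independent, so its window average has variance at most $2M/C$. Thus

$$\big\|\langle Z(s)\rangle-\sqrt M\,\Gamma_k(t)\big\|_2\le\sqrt{2M/C}+o(\sqrt M).$$

Monotonicity of $Y(\cdot,s)$ also gives

$$\underline f\,\langle Y(t,s)\rangle\le\langle f_k(s)\,Y(s-x_k,s)\rangle+\frac1x\int_t^{t+x_k}Y(s)\,ds,$$

and the last term has mean at most $q/C$. Multiply (8) by $\underline f$ and take expectations. We obtain

$$\frac1H\int\mathbb E[f_k(s)\,Y(s-x_k,s)]\,ds\ \ge\ -\sqrt M\Big(\mathbb E[\varphi_k(\Gamma)\Gamma_k]+\frac3{\sqrt C}+o(1)\Big).$$

**4. Summing.** By (10) and (11),

$$\frac q{\sqrt M}\ge\mathbb E\Big[-\min_{k\le K}\Gamma_k\Big]-\frac{\log K}C-\frac{3K}{\sqrt C}-o(1).$$

Let $M\to\infty$, then $C\to\infty$, then $K\to\infty$. The right side tends to $\mathbb E[-\min_{[0,1]}B]=\sqrt{2/\pi}$. ∎

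### D. The Two Costs Add

> **Lemma 7.** If $M\to\infty$ and $\delta=o(\sqrt M)$, then $Q_0(M,\rho)\ge(1-o(1))\big(\sqrt{2M/\pi}+L\big)$.

*Proof.* Pass to a subsequence on which $L/\sqrt M$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, Lemmas 5 and 6 suffice. Otherwise $\delta<M^{-2}$ eventually, and we may assume $q\le M$.

Let $x_0=\chi(M-M^{-2})$. By (6),

$$M\ge q\ge(M^2-1)\frac{m(x_0)}{x_0}\ge(M^2-1)\frac{\rho(x_0)-\rho(x_0/M)}{2M}.$$

Hence the packets with $S\le x_0/M$ carry load at least $M-4$. They form a benchmark system of their own, with the other packets acting as private randomness. Along a subsequence of horizons, their waiting per unit time has a limit $q'$. Lemma 6 gives $q'\ge(1-o(1))\sqrt{2M/\pi}$.

These packets have weight at most $1/M$ on the left side of (6). For $\varepsilon=M^{-2}$, we have $\psi_\varepsilon\le\psi_1$, and $\psi_\varepsilon(\rho(x))=0$ when $x<x_0$. So (6) and (7) give

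$$(q-q')+q'/M\ge\ell(M^2\delta)\ge L-2\log M.$$

Rearranging proves the lemma. ∎

## VI. M Server System

We now prove Theorem 1. The lower bound in statement 1 follows from Lemmas 4 and 5, since $G$ and $L$ are continuous in $\rho$. The first upper bound is (2).

**1. Large $\beta$.** Let $F(z)=\mathbb E(\Pi_z-M)^+$. Then $F'(z)=\mathbf P[\Pi_z\ge M]$, the function $z-F(z)$ is increasing, and $\Lambda-F(\Lambda)=\rho$.

Suppose $\beta^2\ge24$, and put $z=G/(1-12/\beta^2)\le2G$. Since $G\le\min\{\rho,\rho/(4\delta)\}$, we have $z\le2\rho$ and $z\le\delta/2$. Chebyshev's inequality gives $F'(\rho+z)\le12/\beta^2$, and so $F(\rho+z)\le G+12z/\beta^2=z$. Therefore

$$G\le Q^*\le\Lambda-\rho\le\frac G{1-12/\beta^2}.\tag{12}$$

This proves statement 2.

**2. Fixed $M$.** The quantity $\delta=\mathbb E(M-\Pi_\Lambda)^+$ lies between $e^{-\Lambda}$ and $M(1+\Lambda)^Me^{-\Lambda}$. Thus $\Lambda-\rho\sim L\sim2G+L$ as $\delta\to0$. This proves statement 3 for bounded $M$. With (12) and continuity, it also shows that $(\Lambda-\rho)/(2G+L)$ is bounded on $0<\rho<M$.

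**3. The constants $\gamma_M$.** Let $\gamma_M$ be the larger of 1 and $\sup_{\rho,F_X}Q^*/(2G+L)$. It is finite by the previous step. Any sequence of systems with $M\to\infty$ has a subsequence on which $\beta$ converges in $[0,\infty]$. Lemma 3 and (12) therefore give $\gamma_M\to1$. This completes statement 1.

**4. Small $\beta$ and large $M$.** Here $2G\sim\sqrt{2M/\pi}$. The upper bound in statement 3 is Lemma 3. For the lower bound, Lemma 4 gives a load $\rho'$ with $\delta<M-\rho'\le2\delta$ and $Q_0(M,\rho')\le Q^*+1$. Apply Lemma 7, noting that $\ell(M-\rho')\ge L-\log2$.

For Poisson updates, $Q_0(M,\rho)\le Q(\mathrm{AoI})\le Q^*$, so the same arguments apply to $Q(\mathrm{AoI})$. ∎

The percentages in Section III follow from convexity of $F$, which gives $\Lambda-\rho\le G/\mathbf P[\Pi_\Lambda<M]$. For $\rho<1$ we have $\Lambda<1.026$ if $M\ge3$, and $\Lambda<1.005$ if $M\ge4$. The resulting factors are below $1.094$ and $1.020$.

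## VII. Conclusion

With preemption and migration, near-minimum age has a finite cost in mean delay. The mean number of waiting packets is of order $G+L$ for every renewal update process with a finite second moment. The sharp coefficient of $G$ is 1 when spare capacity is ample and 2 when it is scarce.

We have not found the sharp constant when $M\to\infty$ and $\beta$ has a finite positive limit. Our construction also moves packets between servers and uses an enormous range of service times. The lower bounds survive restrictions on either, but we do not know whether they remain tight.

## Appendix

### A. Proof of Lemma 1

Scale the rates so that the load is exactly $\rho$.

**1. Service distribution.** A packet passes through stages $K+1,K,\dots,1$ until it is delivered. Stage $K+1$, the *probe*, has a small length $\sigma$. After stage $k+1$, the packet continues to stage $k$ with probability $p_k$, and is otherwise delivered. It is always delivered after stage 1.

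Put $\lambda_{K+1}=\lambda$ and $\lambda_k=p_k\lambda_{k+1}$. Stage $k\le K$ has length $s_k=(1-\lambda\sigma/\rho)\,b_k/\lambda_k$. Then $\lambda\mathbb E[S]=\rho$. The scheduler knows a packet's stage from the service it has received.

**2. Policy.** We define a *$k$-cycle with label* $w\in\{0,1\}^{k-1}$ by downward induction. It begins and ends at generation instants that find all stages $\ge k$ empty. A server *offered* to a stage $j<k$ serves the packet designated there. It idles if that packet has already finished stage $j$.

At the start of a $(K+1)$-cycle with label $\omega$, draw a set of at most $M$ stages that contains each $j$ with probability $u_j(\omega)$. This is possible because the polytope $\{u\in[0,1]^K:\sum u_j\le M\}$ has 0-1 vertices. Probes are served FCFS by one server while the others idle. When no probe is present, one server is offered to each stage in the set. The cycle ends at the next generation instant that finds no probe.

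A $k$-cycle with label $w$ has two parts.

- First, run $(k+1)$-cycles with label $(w,0)$ until one of them has sent a packet into stage $k$.
- Then run *rounds* until stage $k$ is empty at the end of a round. A round designates one stage-$k$ packet and runs complete $(k+1)$-cycles with label $(w,1)$ until the service offered to that packet has reached $s_k$.

The policy repeats 1-cycles forever.

**3. Delay.** For a $k$-cycle with label $w$, let $\tau$ be its length, $n$ the number of packets finishing stage $k$, and $O_j$ the service offered to stage $j<k$. Let $\mathcal A$ be the time integral of the number of packets in stages $\ge k$.

Take the iterated limit $p_k\to0$, then $p_{k+1}\to0$, and so on, with $\sigma\to0$ last. We claim that eventually $\tau$ and $n$ have finite second moments, that $\mathbb En=\lambda_k\mathbb E\tau$, and that

$$\frac{\mathbb EO_j}{\mathbb E\tau}\to\mathbb E[u_j\mid\omega_{<k}=w],\qquad\limsup\frac{\mathbb E\mathcal A}{\mathbb E\tau}\le\mathbb E\Big[\sum_{i\ge k}\frac{a_i}{(1-a_i)^2}\,\Big|\,\omega_{<k}=w\Big].\tag{13}$$

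For $k=K+1$, the cycle is a GI/D/1 busy cycle. Here $n$ has a geometrically bounded tail, so $\mathbb E\tau^2<\infty$. The two ratios in (13) equal $(1-\lambda\sigma)u_j(w)$ and $\lambda(\sigma+\bar v)$, where

$$\bar v=\mathbb E\sup_{l\ge0}\sum_{i\le l}(\sigma-X_i).$$

By dominated convergence, $\bar v\to0$ as $\sigma\to0$.

For the induction step, fix the parameters of the stages above $k$. Let $x$ be the ratio $\mathbb EO_k/\mathbb E\tau$ for a $(k+1)$-cycle with label $(w,1)$. By induction and (1), $x$ is close to $b_k/a_k$. So $a=\lambda_ks_k/x$ is close to $a_k<1$, and it does not depend on $p_k$. Now let $p_k\to0$.

We use the following fact [13, Sec. 4.2]. Let $(O_i,\xi_i)$ be i.i.d., nonnegative and square integrable, with $\mathbb EO>0$. Sum the $\xi_i$ until $\sum O_i$ reaches $s$. This sum, divided by $s$, tends to $\mathbb E\xi/\mathbb EO$ in $L^2$ as $s\to\infty$.

The rounds are i.i.d. By this fact, the length $R$ of a round satisfies $\lambda_kR\to a$ in $L^2$. The number $J$ of packets entering stage $k$ in a round is a $p_k$-thinning of those finishing stage $k+1$. The same fact therefore gives $\mathbb EJ\to a$ and $\operatorname{Var}J\to a$.

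The first part of the cycle has mean length $(1+o(1))/\lambda_k$. It leaves $J_0\ge1$ packets in stage $k$, with $\mathbb EJ_0^2\to1$. The number $n$ of rounds is the total progeny of a subcritical branching process with $J_0$ ancestors and offspring $J$. Hence

$$\mathbb En\to\frac1{1-a},\qquad\mathbb En^2\to\frac1{(1-a)^3},\qquad\lambda_k\mathbb E\tau\to\frac1{1-a}.$$

In the limit, the labels $(w,1)$ and $(w,0)$ take fractions $a$ and $1-a$ of the mean cycle length. Wald's identities now give the moment claims and the first part of (13). They also give the contribution of the stages above $k$ to the second part.

Stage $k$ contributes at most $n(R_{\rm tot}+\tau')$ to $\mathcal A$. Here $R_{\rm tot}$ is the total length of the rounds, and $\tau'$ is the length of the last $(w,0)$ cycle. By Wald's second identity,

$$\mathbb E(R_{\rm tot}-n\mathbb ER)^2=\mathbb En\cdot\operatorname{Var}R=o(\lambda_k^{-2}).$$

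So $\lambda_k\mathbb E[nR_{\rm tot}]\to a/(1-a)^3$. Also $\mathbb E[n\tau']=\mathbb E[J_0\tau']/(1-\mathbb EJ)=O(1)$, by the second moments at level $k+1$. Stage $k$ thus contributes at most $a/(1-a)^2+o(1)$ to $\mathbb E\mathcal A/\mathbb E\tau$. This proves (13).

The system regenerates at 1-cycles. The renewal reward theorem and (13) give $\limsup\lambda D\le c$.

**4. Age.** Let $D'_i$ be the time from $t_{i+1}$ until some packet with index above $i$ is delivered. As in [1, Sec. V], the area under $A(t)$ splits into pieces $X_i^2/2+X_iD'_i$.

Let $v_i$ be the wait of packet $i$ for its probe. Let $j>i$ be the first later packet that needs only a probe. Then

$$D'_i\le(t_j-t_{i+1})+v_i+(j-i+1)\sigma,$$

and the right side is independent of $X_i$. The renewal reward theorem gives

$$A^{\rm ave}\le A_{\min}+\bar v+2\sigma+\frac{p_K}{1-p_K}\Big(\frac1\lambda+\sigma\Big),$$

which tends to $A_{\min}$ in the same iterated limit. ∎

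### B. Proof of Lemma 4

**1. Poisson updates.** Take a design with $D<\infty$, fix $\varepsilon>0$, and put $N=\lceil(1+\varepsilon)\lambda H\rceil$. The benchmark scheduler imitates the design, privately generating the arrivals after $H$. If packet $N+1$ arrives by time $H$, it switches to any work conserving rule.

A switch has exponentially small probability and is independent of the service times. In that event, the total waiting is at most the number of packets times the sum of $H$ and their total work. This contributes $o(1)$ in mean. Otherwise the total waiting is at most $\sum_{i\le N}(D_i-S_i)$. Thus $Q_0\le(1+\varepsilon)\lambda(D-1/\mu)$, and we let $\varepsilon\to0$.

**2. Renewal updates.** Take designs with $A^{\rm ave}\to A_{\min}$ and $\lambda(D-1/\mu)\to Q^*$. During $[t_k,t_k+\min\{S_k,X_k\})$, the age is at least $t-t_k+X_{k-1}$. Hence

$$A^{\rm ave}-A_{\min}\ge\mathbb E\min\{S,X\}\ge\mathbb E\min\{S,1\}\;\mathbb E\min\{X,1\}.$$

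It follows that $p=\mathbf P[S>1]\to0$ and $\mathbb E[S;S>1]\to1/\mu$.

Fix $\varepsilon>0$, put $h=(1+\varepsilon)/\lambda$, and define $\nu$ by $1-e^{-\nu h}=p$. Consider the benchmark with rate $\nu$ and service distributed as $S$ given $S>1$. Its load $\rho'$ tends to $\rho/(1+\varepsilon)$. Its scheduler simulates the update system, privately drawing the gaps $X_k$ and the arrivals after $H$.

Set $d_0=0$. Let $d_k$ be the earlier of $d_{k-1}+h$ and the first benchmark arrival after $d_{k-1}$. Simulated packet $k$ is that arrival if it occurs at $d_k$. Otherwise it is a dummy, with service distributed as $S$ given $S\le1$. The simulated service times are then i.i.d. with distribution $F_S$.

Packet $k$ enters the simulation at time $c_k=\max\{d_k,c_{k-1}+X_{k-1}\}$, with $c_1=d_1$. The simulation and the servers are frozen from $c_{k-1}+X_{k-1}$ to $c_k$. This is causal, and the simulated system has the law of the original one.

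We use Kingman's bound [14]: a random walk whose steps have mean $-m<0$ and variance $v$ has expected supremum at most $v/(2m)$.

The lags $c_k-d_k$ obey Lindley's recursion. For small $p$, its steps have mean at most $-\varepsilon/(2\lambda)$ and bounded variance. So $c_k-d_k$ is at most $c_{k-1}-d_{k-1}+X_{k-1}$, which is independent of $S_k$ and has mean bounded uniformly in $k$ and $p$. The same two properties hold for

$$U_k=\sup_{l\ge k}\big[(l-k)h-(1+2\varepsilon)(t_l-t_k)\big].$$

Suppose the last freeze during the simulated stay of packet $k$ ends at $c_l=d_l$. Then the real time from $c_k$ to its delivery is at most

$$(l-k)h+D_k-(t_l-t_k)\le(1+2\varepsilon)D_k+U_k.$$

The final bound also holds if there is no freeze.

Take $N=\lceil\lambda H\rceil$. For small $p$, the event $d_N\le H$ has exponentially small probability, and we handle it by switching as above. Summing over the non-dummy packets among the first $N$ gives

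$$Q_0(M,\rho')\le\lambda\big(pC_\varepsilon+(1+2\varepsilon)D-\mathbb E[S;S>1]\big),$$

where $C_\varepsilon$ depends only on $\varepsilon$ and $F_X$. Let $A^{\rm ave}\to A_{\min}$, and then $\varepsilon\to0$. ∎
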